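# The Complexity of Alternating Direction Methods with a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating direction methods spend most of their time on a subproblem that is cheap only while the penalty parameter $\mu$ stays fixed, because a new $\mu$ requires a new factorization. Their standard iteration bounds grow by a factor of order $\kappa$ when $\mu$ is off by a factor $\kappa$. We determine the true cost of a wrong penalty. For a convex loss, a $G$-Lipschitz convex regularizer and a solution of norm at most $R$, the number of subproblem solves that a deterministic method needs to reach accuracy $\epsilon$ is
$$\sqrt{\Big(\frac{RG}{2\epsilon}\Big)^2+\frac{R^2}{\mu\epsilon}+\frac{\mu G^2}{\epsilon}}$$
minus an explicit logarithmic term. Our upper and lower bounds differ by six solves for all values of the parameters. A penalty that is off by a factor $\kappa$ therefore costs at most $\kappa+3$ *additional* solves, at any accuracy. The upper bound is attained by a single-loop Peaceman–Rachford method with capped momentum. The result extends to adaptive penalties within any given range. We also prove an additive bound for the last-iterate primal and dual residuals with any number of blocks.

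## 1 Introduction

Many structured learning problems combine a convex loss with a non-smooth, non-separable regularizer. A standard example is the overlapping Group Lasso,
$$\min_x\ L(x)+\lambda\sum_{s\in\mathcal S}w_s\|x_s\|_p,\qquad L(x)=\tfrac12\|Ax-b\|^2,\quad p\in\{2,\infty\}.\tag{1}$$
Qin and Goldfarb [18] solve (1) by splitting variables and minimizing an augmented Lagrangian with penalty parameter $\mu$. The expensive step is a linear system whose matrix depends on $\mu$, so its factorization can be reused only until $\mu$ changes.

They compare the alternating direction augmented Lagrangian method (ADAL, also called ADMM) with FISTA-p, which solves the same subproblems but adds momentum and delays the multiplier update. In their experiments ADAL is sensitive to its parameters, while FISTA-p is much less so. Their rates concern the inner loop and do not explain this difference.

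This raises two questions. Is sensitivity to $\mu$ inherent in the subproblems, or does it come from the way ADAL combines them? And how much can be gained by changing $\mu$ during the run? We answer both, in the worst case over convex losses, up to a constant number of solves.

### 1.1 Related Work

In the notation of the abstract, the ergodic analyses of ADAL and Peaceman–Rachford splitting [5, 12] give $O\big((R^2/\mu+\mu G^2)/\epsilon\big)$ iterations. This is $O(RG/\epsilon)$ only when $\mu$ is of order $R/G$. Woodworth and Srebro [22] show that the order $1/\epsilon$ cannot be improved for sums of functions accessed through proximal oracles.

Much work is devoted to choosing or updating $\mu$ [2, 8, 23]. Accelerated alternating methods typically assume smoothness or strong convexity [9, 10], or let the subproblem parameters vary with the iteration [14, 19]. Eckstein and Yu [7] develop inexact augmented Lagrangian methods whose inner loop is of proximal gradient type. For smooth minimax problems, nested methods give bounds with separate primal and dual radii, up to logarithmic factors [15]. Halpern acceleration gives $O(1/N)$ residuals for ADAL [21], and it is exactly optimal among linear-span schemes built on the linearized ADAL map [3]. Those residual bounds still depend multiplicatively on the penalty.

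The closest work on insensitivity to the penalty is that of Zhang and White [25]. They treat equality-constrained quadratic problems with condition number $\chi$. Under an assumption on eigenvectors, they prove that GMRES-accelerated ADAL needs $O(\chi^{2/3}\log(1/\epsilon))$ iterations for any fixed penalty. They leave the nonlinear case open.

We use several known ideas.

- Our method reduces to Peaceman–Rachford splitting [16] without momentum, and to a variant of Güler's second proximal method [11] without a regularizer.
- The averaging step in its analysis is standard for accelerated methods; see, e.g., [4].
- Our hard instances join a maximum of affine functions, of the kind used in exact lower bounds for one function [6, 13], to an alternating chain of the kind used in [22]. They are hidden by a resisting oracle [17].
- Section 5 builds on the dual Halpern method of Yoon et al. [24].

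### 1.2 Our Contributions

- We determine, to within six solves, the worst-case complexity of deterministic methods whose penalties lie in any prescribed range (Theorem 2.1). No smoothness or strong convexity is assumed. One penalty, and hence one factorization, always suffices to attain the bound.
- We give a method that solves subproblems with penalty $\mu$ but has the convergence bound of any other penalty $\sigma$, delayed by at most $\max\{\sigma/\mu,\mu/\sigma\}-1$ iterations (Theorem 3.1).
- We prove the matching lower bound, even for methods that know the regularizer completely (Theorem 4.1).
- We show that the delay is also additive for the residuals used in stopping criteria, with any number of blocks and a different fixed penalty for each (Theorem 5.1).

## 2 A Variable-Splitting Oracle Framework

Following [18], let $C$ copy each feature once for every group that contains it, and assume that every feature lies in some group. Put $f(y)=\inf\{L(x):Cx=y\}$, and let $g$ be the non-overlapping group penalty on the copies. Then (1) becomes
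$$F^*=\min_y\ F(y),\qquad F=f+g,\tag{2}$$
and $g$ is Lipschitz with constant $G=\lambda(\sum_s w_s^2)^{1/2}$.

Write $\operatorname{prox}_{\mu h}(\zeta)=\arg\min_u\{h(u)+\|u-\zeta\|^2/(2\mu)\}$, where $\|\cdot\|$ is the Euclidean norm. The two ADAL subproblems are $\operatorname{prox}_{\mu f}$ and $\operatorname{prox}_{\mu g}$. The second is a groupwise thresholding, which is cheap for every $\mu$. The first equals $Cx$, where
$$\big(A^TA+\tfrac1\mu C^TC\big)x=A^Tb+\tfrac1\mu C^T\zeta .$$
We call one evaluation of $\operatorname{prox}_{\mu f}$ a *solve*.

**Problems.** For $R,G>0$, the class $\mathcal P(R,G)$ consists of all problems (2), in all finite dimensions, such that $f$ is closed, proper and convex, $g$ is convex and $G$-Lipschitz, and $F$ has a minimizer of norm at most $R$.

**Methods.** Fix $0\le\mu_-\le\mu_+\le\infty$ with $\mu_-<\infty$ and $\mu_+>0$. A *method with $n$ solves* is a deterministic procedure that knows $g$, the dimension and all the parameters. It adaptively makes $n$ queries $(\zeta,\mu)$ with $\mu\in[\mu_-,\mu_+]\cap(0,\infty)$. For each query it receives $\operatorname{prox}_{\mu f}(\zeta)$ and the value of $f$ there. It then outputs an arbitrary point $w$.

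This model covers ADAL, ISTA-p and FISTA-p of [18], with a fixed $\mu$ or with the safeguarded dynamic update used there. Let $N(\epsilon)$ be the least $n$ for which some method guarantees $F(w)-F^*\le\epsilon$ on all of $\mathcal P(R,G)$.

**Theorem 2.1.** *For $\epsilon>0$, let*
$$Z=\frac{RG}{2\epsilon},\qquad X=\frac{R^2}{\mu_+\epsilon},\qquad Y=\frac{\mu_-G^2}{\epsilon},$$
$$\Phi=\sqrt{Z^2+X+Y},\qquad \Psi=\Phi-\frac12\ln\Big(1+\frac{X+Y}{\Phi}\Big).$$
*Then*
$$\Psi-4<N(\epsilon)<\Psi+2 .$$
*The upper bound is attained by a method all of whose solves use the point of $[\mu_-,\mu_+]$ nearest to $R/G$.*

The two bounds are proved in Sections 3.4 and 4. With no restriction on the penalty, $\Psi=Z$. The next statement compares a fixed penalty with this benchmark.

**Corollary 2.1.** *Let $\mu_-=\mu_+=\mu$ and $\omega=R/(\mu G)+\mu G/R$. Then $N(\epsilon)<Z+\omega+2$ for every $\epsilon>0$, and*
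$$\liminf_{\epsilon\to0}\big(N(\epsilon)-Z\big)\ge\omega-\tfrac12\ln(1+2\omega)-4 .$$

*Proof.* Here $X+Y=2\omega Z$, so $\Phi\le Z+\omega$. As $\epsilon\to0$, we have $\Phi-Z\to\omega$ and $(X+Y)/\Phi\to2\omega$. ∎

Both bounds use the FISTA sequence [1],
$$\theta_0=0,\qquad \theta_k=\tfrac12\Big(1+\sqrt{1+4\theta_{k-1}^2}\Big),$$
which satisfies $\theta_k^2-\theta_k=\theta_{k-1}^2$.

**Lemma 2.1.** *For $k\ge1$, we have $\sum_{j\le k}\theta_j=\theta_k^2$, $\ \frac12\le\theta_k-\theta_{k-1}\le1$, and*
$$\max\{1,\ 0.9+\tfrac12\ln\theta_k\}\le2\theta_k-k\le1+\tfrac12\ln\theta_k .$$

*Proof.* The first claim follows by telescoping, and the second from $\theta_j-\theta_{j-1}=\theta_j/(\theta_j+\theta_{j-1})$. For $j\ge2$, this identity also gives
$$2(\theta_j-\theta_{j-1})-1=\tanh\ell_j,\qquad \ell_j=\tfrac12\ln(\theta_j/\theta_{j-1}).$$
Hence $2\theta_k-k=1+\sum_{j=2}^k\tanh\ell_j$, while $\sum_{j=2}^k\ell_j=\frac12\ln\theta_k$. Now use $\ell-\ell^3/3\le\tanh\ell\le\ell$, the bounds $0<\ell_j\le1/(2\theta_{j-1})\le1/j$, and $\sum_{j\ge2}j^{-3}<0.3$. ∎

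## 3 Methods That Use One Factorization

### 3.1 The ADAL Method

The multiplicative loss in the usual bound for ADAL does occur. Take $g=0$ and $f(y)=\gamma|y-R|$ on the real line, with $\gamma=R/(2\mu n)$. Started from zero, ADAL keeps its multiplier at zero and moves by $\mu\gamma$ in each iteration. Its first $n$ iterates, and all their averages, lie in $[0,R/2]$ and have error at least $R^2/(4\mu n)$.

So ADAL needs at least $X/4$ solves in the worst case. If $\mu$ is $\kappa$ times smaller than $R/G$, this is $\kappa Z/2$.

### 3.2 Peaceman–Rachford with Capped Momentum (PR-c)

We separate the step length $t_j$ of the splitting from the penalty $\mu_j$ of the subproblem. Momentum makes up the ratio $m_j=t_j/\mu_j$.

A *schedule* consists of steps $0=t_0<t_1\le\dots\le t_{2n}=t_{2n+1}$ and positive penalties $\mu_1,\dots,\mu_{2n+1}$. Define
$$b_j=\frac{t_{j-1}+t_j}{2}\quad(j\le2n),\qquad b_{2n+1}=\frac{t_{2n}}2,\qquad W=\frac12\sum_{j=1}^{2n}t_j,$$
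$$c_j=b_jm_j-b_{j+2}(m_{j+2}-1),$$
where the last term is omitted if $j+2>2n+1$.

The schedule is *admissible* if $m_1=m_2=1$, and if $m_j\ge1$ and $c_j\ge0$ for all $j$. In that case the $b_j$ sum to $W$ over the odd indices and also over the even indices. The same holds for the $c_j$.

> **Algorithm 3.1 (PR-c).** Let $h_j=g$ for odd $j$ and $h_j=f$ for even $j$. Set $z_0=u_0=u_{-1}=0$. For $j=1,\dots,2n+1$:
>
> 1. $\zeta_j\leftarrow(1-1/m_j)\,u_{j-2}+z_{j-1}/m_j$.
> 2. $u_j\leftarrow\operatorname{prox}_{\mu_jh_j}(\zeta_j)$ and $\pi_j\leftarrow(\zeta_j-u_j)/\mu_j$.
> 3. $z_j\leftarrow z_{j-1}-(t_{j-1}+t_j)\pi_j$.
>
> Return $(w,p)=\frac1W\sum_{j\text{ even}}(c_ju_j,\,b_j\pi_j)$ and $(y,q)=\frac1W\sum_{j\text{ odd}}(c_ju_j,\,b_j\pi_j)$.

The algorithm makes $n$ solves. It needs no line search and no function values. With $f^*$ and $g^*$ denoting conjugates, we measure its output by the primal–dual gap
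$$\Gamma=f(w)+g(y)+f^*(p)+g^*(q)+G\|w-y\|+R\|p+q\| .$$
On $\mathcal P(R,G)$ we have $g(w)\le g(y)+G\|w-y\|$. Fenchel's inequality at a minimizer gives $f^*(p)+g^*(q)\ge-R\|p+q\|-F^*$. Therefore
$$F(w)-F^*\le\Gamma.\tag{3}$$

**Lemma 3.1.** *For all closed proper convex $f,g$, all $R,G>0$ and every admissible schedule,*
$$\Gamma\le\frac{R^2+t_{2n}^2G^2}{4W}.$$

*Proof.* See Appendix A. ∎

To imitate a penalty $\sigma=\tau\mu$ with $\tau\ge1$, we let the momentum grow until it reaches $\tau$ and then hold it there. We use two schedules, each completed by $t_{2n+1}=t_{2n}$.

- **Schedule A.** Set $t_{2k-1}=t_{2k}=\mu\min\{\tau,\theta_k\}$. Use $\mu_j=\mu$ for even $j$ and $\mu_j=t_j$ for odd $j$. Only the penalty of the cheap subproblem varies.
- **Schedule B.** Set $t_j=\mu\min\{\tau,\max\{1,(j+2)/4\}\}$ and $\mu_j=\mu$ for $j\ge1$. Both subproblems keep the same fixed penalty.

### 3.3 Penalties That Are Too Large

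To imitate $\sigma=\mu/\tau$, we run Algorithm 3.1 on $\tilde f=f^*$ and $\tilde g=g^*(-\,\cdot)$, with penalty $1/\mu$ and cap $\tau$. By Moreau's identity,
$$\operatorname{prox}_{\tilde f/\mu}(\zeta)=\zeta-\mu^{-1}\operatorname{prox}_{\mu f}(\mu\zeta),$$
and similarly for $\tilde g$. The same factorization is therefore used.

From the output $(\tilde w,\tilde p,\tilde y,\tilde q)$ we return $(w,p,y,q)=(\tilde p,\tilde w,-\tilde q,-\tilde y)$. Then $\Gamma$ equals the gap of the conjugate problem with $R$ and $G$ interchanged.

**Theorem 3.1.** *Let $\mu,\sigma>0$ and $\tau=\max\{\sigma/\mu,\mu/\sigma\}$. Put $e(\tau)=\max\{1,(1+\ln\tau)/2\}$ for Schedule A, and $e(\tau)=1$ for Schedule B. If $n\ge1$ and $n>\tau-e(\tau)$, then after $n$ solves with penalty $\mu$, PR-c satisfies*
$$\Gamma\le\frac{R^2/\sigma+\sigma G^2}{4\,\big(n-\tau+e(\tau)\big)} .\tag{4}$$

*Proof.* See Appendix B. ∎

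For $\tau=1$, (4) is the ergodic Peaceman–Rachford bound with penalty $\sigma$. In general, the factorized penalty $\mu$ enters only through the delay $\tau-e(\tau)\le\tau-1$.

### 3.4 Proof of the Upper Bound in Theorem 2.1

Put
$$B=\max\{X,Y\},\qquad H=\sqrt{Z^2+B},\qquad \rho=(X+Y)/\Phi .$$
Since $XY\le4Z^2$, we have $\min\{X,Y\}\le2Z$. Also, $b\mapsto b/\sqrt{Z^2+b}$ is increasing. It follows that
$$\Phi-1\le H\le\Phi,\qquad B/H\le\rho\le2B/H.\tag{5}$$
We use Schedule A, together with (3) and (4).

*Case 1: $R/G\in[\mu_-,\mu_+]$.* Take $\mu=\sigma=R/G$. The error is at most $RG/(2n)$, so $n=\lceil Z\rceil$ suffices. Here $X,Y\le2Z$, so $\rho\le4$ and
$$n<\Phi+1\le\Psi+1+\tfrac12\ln5<\Psi+2 .$$

*Case 2: $R/G>\mu_+$.* Take $\mu=\mu_+$ and $\sigma=\tau\mu$, and let $Y'=\mu G^2/\epsilon$. Then $XY'=4Z^2$ and $Y\le Y'<X=B$. The error is at most $\epsilon$ whenever
$$n+e(\tau)\ge\frac{X}{4\tau}+\frac{\tau(Y'+4)}4.\tag{6}$$

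If $X\ge Y'+4$, choose $\tau=\sqrt{X/(Y'+4)}=B/(2H)\ge1$. The right side of (6) then equals $H$, and $H>2\tau\ge e(\tau)+1$. So $n=\lceil H-e(\tau)\rceil$ suffices. By (5), $1+\rho\le5\tau$, and hence
$$n<H+\tfrac12-\tfrac12\ln\tau\le\Psi+\tfrac12+\tfrac12\ln5<\Psi+2 .$$

If $X<Y'+4$, choose $\tau=1$. Then (6) reads $n\ge(X+Y')/4$. The square of this bound is $Z^2+(X-Y')^2/16\le H^2$, so $n=\lceil H\rceil$ suffices. Moreover $\rho\le2B/H<4$, and we conclude as in Case 1.

*Case 3: $R/G<\mu_-$.* Take $\mu=\mu_-$ and $\sigma=\mu/\tau$. Repeat Case 2 with $Y$ in place of $X$ and $R^2/(\mu\epsilon)$ in place of $Y'$. ∎

**Remark 3.1.** With Schedule B, the same choices of $\tau$ show that $\lceil\Phi\rceil$ solves suffice. So the law holds up to its logarithmic term even if $g$, too, is available only through its proximal map at the fixed penalty.

## 4 A Matching Lower Bound

The hard instances have two stages, which mirror the two phases of PR-c. The first stage takes $k$ solves because the penalty is restricted. The second takes $r$ solves whatever the penalty is, and it stays hidden until the first is finished. The stages share one budget, $R^2$ or $G^2$, and this produces the square root in $\Phi$.

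**Theorem 4.1.** *Let $k,r\ge0$ be integers with*
$$\frac{4\theta_k^2}{B}+\frac{r(r+\frac12)}{Z^2}<1,\tag{7}$$
*where the first term is read as $0$ if $k=0$. Then $N(\epsilon)\ge k+r+1$. This holds already for polyhedral $f$ and the group penalty $g(y',y'')=G\|y''\|$.*

*Proof.* See Appendix C. ∎

*Proof of the lower bound in Theorem 2.1.* Let $k$ be the largest integer with $2\theta_k\le B/H$, and let $r=\max\{0,\lfloor Z^2/H-\frac14\rfloor\}$. Then $r(r+\frac12)<(Z^2/H)^2$. So the left side of (7) is less than $B/H^2+Z^2/H^2=1$.

By Lemma 2.1 and (5), $\theta_{k+1}\le\theta_k+1\le1+\rho$, and therefore
$$k+1\ge2\theta_{k+1}-1-\tfrac12\ln\theta_{k+1}>B/H-1-\tfrac12\ln(1+\rho).$$
Adding $r>Z^2/H-\frac54$ and using (5) again gives
$$N(\epsilon)>H-\tfrac94-\tfrac12\ln(1+\rho)>\Psi-4 .\qquad∎$$

## 5 Stopping Criteria and More Than Two Blocks

Implementations, including those in [18], stop when the primal and dual residuals of the current iterate are small. The delay is additive for this criterion as well. Consider
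$$\min\Big\{h(u)=\sum_{i=1}^Kh_i(u^i)\ :\ u\in V\Big\},\tag{8}$$
where $V$ is a subspace and each $h_i$ is closed, proper and convex. Block $i$ is available only through $\operatorname{prox}_{\mu_ih_i}$, for one fixed $\mu_i$.

Let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$. A pair with $\pi\in\partial h(u)$ has primal residual $Qu$ and dual residual $P\pi$. Problem (2) is the case $K=2$ with $V=\{u^1=u^2\}$.

Let $\sigma$ be the penalty to be imitated, and put $\tau_i=\max\{\sigma/\mu_i,\mu_i/\sigma\}$ and $\tau=\max_i\tau_i$. Replacing $h$ by $\sigma h$ and $\mu_i$ by $\mu_i/\sigma$ leaves the subproblems unchanged, so we state the algorithm for $\sigma=1$.

For a horizon $N$, we now set
$$m_k=\min\Big\{\tau,\frac{k+5}6,\frac{N-k+6}6\Big\},\qquad T_k=\sum_{j=k+1}^Nm_j,\qquad t_k=\frac{m_k}\tau,\qquad\gamma_k=\frac{m_k}{T_{k-1}},$$
and $m_{k,i}=\max\{1,\tau_it_k\}$. The diagonal matrices $(M_k,M_k')$ act on block $i$ as the scalars $(m_{k,i},1)$ if $\mu_i\le1$, and as $(1,m_{k,i})$ otherwise.

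> **Algorithm 5.1.** Set $u_0=\pi_0=\bar u_0=\bar\pi_0=0$. For $k=1,\dots,N$:
>
> 1. $\hat u\leftarrow u_{k-1}+M_k^{-1}(\bar u_{k-1}-u_{k-1})$ and $\hat\pi\leftarrow\pi_{k-1}+(M_k')^{-1}(\bar\pi_{k-1}-\pi_{k-1})$.
> 2. For each $i$: $u_k^i\leftarrow\operatorname{prox}_{\mu_ih_i}(\hat u^i+\mu_i\hat\pi^i)$ and $\pi_k^i\leftarrow\hat\pi^i+(\hat u^i-u_k^i)/\mu_i$.
> 3. $\xi\leftarrow M_k(u_k-\hat u)$ and $\eta\leftarrow M_k'(\pi_k-\hat\pi)$.
> 4. $\bar u_k\leftarrow\bar u_{k-1}+\gamma_k\xi-2t_k(1-\gamma_k)P\eta$ and $\bar\pi_k\leftarrow\bar\pi_{k-1}+\gamma_k\eta-2t_k(1-\gamma_k)Q\xi$.
>
> Return $(u_N,\pi_N)$.

**Theorem 5.1.** *Suppose that $u^*\in V$ and $\pi^*\in\partial h(u^*)\cap V^\perp$, and let $N>6(\tau-1)$. In the original scaling, Algorithm 5.1 returns $\pi_N\in\partial h(u_N)$ with*
$$\|Qu_N\|^2+\sigma^2\|P\pi_N\|^2\le\frac{\|u^*\|^2+\sigma^2\|\pi^*\|^2}{\big(N-6(\tau-1)\big)^2}.$$

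*Proof.* See Appendix D. ∎

For $\tau=1$, the algorithm is the dual Halpern method [24] applied to Spingarn's partial inverse [20], and the bound is the known one. Theorem 5.1 says that arbitrary fixed penalties reach the same bound at most $6(\tau-1)$ iterations later. We do not claim that the constant $6$ is optimal.

## 6 Comments on Results

Table 1 evaluates the bounds at an accuracy for which $Z=1000$, with the fixed penalty $\mu=R/(\kappa G)$.

| $\kappa$ | ADAL (Section 3.1) | Optimal method (Theorem 2.1) |
|---|---|---|
| 10 | at least 5,000 | 1,005 to 1,010 |
| 100 | at least 50,000 | 1,089 to 1,094 |
| 1000 | at least 500,000 | 1,725 to 1,730 |

*Table 1: Worst-case numbers of solves, computed from the formulas.*

Along a regularization path for (1), the ratio $R/G$ changes with $\lambda$. By Corollary 2.1, one factorization serves every $\lambda$ for which $R/G$ is within a factor $\kappa$ of $\mu$. Each such problem costs fewer than $Z+\kappa+3$ solves.

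The results have three limits.

- PR-c needs $\sigma$ as an input. It moves this choice from the factorized matrix to a scalar in the momentum, but it does not estimate $R/G$.
- The lower bound concerns deterministic methods, in a dimension proportional to the number of solves.
- The hard losses are polyhedral. For the least-squares loss in (1), the upper bounds hold, but we do not claim that they are optimal.

## 7 Conclusion

We have determined, up to six solves, the worst-case complexity of alternating direction methods with a restricted penalty. Apart from a logarithmic correction, it is the Euclidean norm of three terms: the cost $RG/(2\epsilon)$ of splitting, and the costs $\sqrt{R^2/(\mu_+\epsilon)}$ and $\sqrt{\mu_-G^2/\epsilon}$ of accelerated proximal minimization in the primal and in the dual.

The multiplicative sensitivity of ADAL is thus not forced by its subproblems. Momentum removes it, as the experiments of Qin and Goldfarb suggested. When $R/G$ is known, changing the penalty during a run saves at most a constant number of solves in the worst case.

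## Appendix A. Proof of Lemma 3.1

Fix vectors $a$ and $v$, and put $v_j=(-1)^jv$ and $t=t_{2n}$. Lines 1 and 2 of Algorithm 3.1 give $\pi_j\in\partial h_j(u_j)$ and
$$\tilde u_j:=m_ju_j-(m_j-1)u_{j-2}=z_{j-1}-t_j\pi_j .$$
We bound
$$S=\sum_{j=1}^{2n+1}b_j\langle\pi_j-v_j,\ \tilde u_j-a\rangle$$
from both sides.

*Upper bound.* Let
$$E_j=\|z_j-a\|^2+2t_j\langle z_j-a,v_j\rangle+t^2\|v\|^2 .$$
For $j\le2n$, substitute $z_j=z_{j-1}-2b_j\pi_j$ and $v_{j-1}=-v_j$. Expanding gives
$$E_{j-1}-E_j=4b_j\langle\pi_j-v_j,\tilde u_j-a\rangle+4b_j(t_j-b_j)\|\pi_j\|^2 .$$
The last term is nonnegative because $t_{j-1}\le t_j$. For $J=2n+1$,
$$E_{2n}=\|z_{2n}-a-tv_J\|^2=\|(\tilde u_J-a)+t(\pi_J-v_J)\|^2\ge4b_J\langle\pi_J-v_J,\tilde u_J-a\rangle,$$
since $4b_J=2t$. Summing yields
$$4S\le E_0=\|a\|^2+t^2\|v\|^2.\tag{9}$$

*Lower bound.* By Fenchel's equality and the subgradient inequality,
$$\begin{aligned}\langle\pi_j,\tilde u_j\rangle&=\langle\pi_j,u_j\rangle+(m_j-1)\langle\pi_j,u_j-u_{j-2}\rangle\\&\ge h_j^*(\pi_j)+m_jh_j(u_j)-(m_j-1)h_j(u_{j-2}).\end{aligned}$$
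The last term is absent for $j=1,2$. Multiply by $b_j$ and sum over even $j$. Jensen's inequality gives
$$\sum_{j\text{ even}}b_j\langle\pi_j,\tilde u_j\rangle\ge\sum_{j\text{ even}}\big(b_jf^*(\pi_j)+c_jf(u_j)\big)\ge W\big(f^*(p)+f(w)\big).$$
Also $\sum_{j\text{ even}}b_j\tilde u_j=\sum_{j\text{ even}}c_ju_j=Ww$. The same statements hold over odd $j$ with $g,y,q$. The terms $b_j\langle v_j,a\rangle$ sum to zero. Hence
$$S\ge W\big(f(w)+g(y)+f^*(p)+g^*(q)-\langle v,w-y\rangle-\langle a,p+q\rangle\big).$$
Combine this with (9), and maximize over $\|a\|\le R$ and $\|v\|\le G$. ∎

## Appendix B. Proof of Theorem 3.1

The right side of (4) is invariant under $(R,G,\sigma)\mapsto(G,R,1/\sigma)$. By Section 3.3, we may therefore assume $\sigma=\tau\mu$. Since $t_{2n}\le\sigma$, Lemma 3.1 reduces the theorem to two claims: the schedule is admissible, and $W\ge\sigma(n-\tau+e(\tau))$. In both schedules, $m_1=m_2=1$ and $m_j\ge1$.

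*Schedule A.* For odd $j$ we have $m_j=1$, so $c_j=b_j>0$. For even indices, $m_{2k}=\min\{\tau,\theta_k\}$ and $b_{2k}=\mu m_{2k}$. Moreover,
$$m_{2k+2}(m_{2k+2}-1)\le\min\{\tau(\tau-1),\theta_k^2\}\le m_{2k}^2,$$
so $c_{2k}\ge0$.

Now let $k\ge1$ be the largest index with $\theta_k\le\tau$. Using $\theta_k^2\ge2\tau\theta_k-\tau^2$, we get
$$W/\mu\ge n\tau-\sum_{j=1}^k(\tau-\theta_j)=(n-k)\tau+\theta_k^2\ge\tau(n-\tau+2\theta_k-k).$$
Since $\tau<\theta_{k+1}\le2\theta_k$, Lemma 2.1 gives
$$2\theta_k-k\ge\max\{1,\ 0.9+\tfrac12\ln(\tau/2)\}\ge e(\tau).$$

*Schedule B.* We may take $\mu=1$. We have $0\le m_j-m_{j-1}\le\frac14$ for $j\ge2$. For $j\ge4$, it follows that $b_j\le b_{j-2}+\frac12$ and $m_{j-2}-b_{j-2}\le\frac18$. Thus
$$b_j(m_j-1)\le(b_{j-2}+\tfrac12)(m_{j-2}-\tfrac12)\le b_{j-2}m_{j-2}.$$
Also $b_3(m_3-1)\le\frac9{32}<\frac12=b_1m_1$. So all $c_j\ge0$.

With $x=\tau-1$,
$$\sum_{j=1}^{2n}(\tau-m_j)\le x+\sum_{i\ge0}(x-i/4)_+\le2x+2x^2=2\tau(\tau-1).$$
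Hence $W\ge\tau(n-\tau+1)$. ∎

## Appendix C. Proof of Theorem 4.1

Let $n=k+r$. Condition (7) is strict, so it persists when $\epsilon$ is increased slightly. It therefore suffices to force an error of at least $\epsilon$ on every method with $n$ solves.

### C.1 The first stage

Let $\nu=\mu_+$ if $X\ge Y$, and $\nu=1/\mu_-$ otherwise. If $k\ge1$, then (7) requires $B>0$, so $\nu$ is finite. If $k=0$, then $\nu$ plays no role, and terms containing $\theta_k^2$ are read as zero.

Set $\Delta_k=\epsilon$. For $j=k,\dots,1$, define
$$\Delta_{j-1}=\frac{2\theta_j}{2\theta_j-1}\Delta_j,\qquad\gamma_j=\sqrt{\frac{\Delta_{j-1}-\Delta_j}{\nu}},\qquad a_j=\frac{\Delta_{j-1}}{\gamma_j}.$$
Then $a_j^2=2\nu\theta_j\Delta_{j-1}=4\nu(\theta_j^2\Delta_j-\theta_{j-1}^2\Delta_{j-1})$. So $a=(a_1,\dots,a_k)$ satisfies
$$\|a\|^2=4\nu\theta_k^2\epsilon.\tag{10}$$
For a number $\gamma_{k+1}=\gamma>0$ to be chosen below, define on $\mathbb R^{k+1}$
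$$\psi(x)=\max_{1\le j\le k+1}(\gamma_jx_j+\Delta_{j-1}),\qquad\psi_+=\max\{\psi,0\}.$$

*Claim.* Let $0<t\le\nu$ and $1\le i\le k$, and suppose that $\zeta_j=0$ for all $j\ge i$. Then $\operatorname{prox}_{t\psi}(\zeta)$, $\operatorname{prox}_{t\psi_+}(\zeta)$ and $\operatorname{prox}_{\psi^*/t}(\zeta)$ vanish in all coordinates $j>i$.

For the first two maps, the result has coordinates $\zeta_j-t\lambda_j\gamma_j$. Here $\lambda_j\in[0,1]$, and $\lambda_j>0$ only if piece $j$ attains the maximum. Piece $i$ has value at least $\Delta_{i-1}-\nu\gamma_i^2=\Delta_i$. A piece $j>i$ with $\lambda_j>0$ would have value less than $\Delta_{j-1}\le\Delta_i$, which is impossible. The statement for $\psi^*$ follows from Moreau's identity.

### C.2 The second stage

Let $E$ be the space of pairs $(x,u)\in\mathbb R^k\times\mathbb R^{2r+1}$. Define
$$\mathcal C=\{u:u_{2i}=u_{2i+1},\ 1\le i\le r\},\qquad\delta(u)=\Big(\frac12\sum_{i=1}^r(u_{2i-1}-u_{2i})^2\Big)^{1/2},$$
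and let $\iota_{\mathcal C}$ be the indicator function of $\mathcal C$. By telescoping and the Cauchy–Schwarz inequality,
$$|u_1-u_{2r+1}|\le\sqrt{2r}\,\delta(u)\qquad(u\in\mathcal C).\tag{11}$$

Assign level $j$ to $x_j$, level $k+i$ to the pair $(u_{2i-1},u_{2i})$, and level $n+1$ to $u_{2r+1}$. We construct $F_0=f_0+g_0$ on $E$ with three properties.

- **(a)** $F_0$ has a minimizer of norm at most $R$.
- **(b)** $F_0\ge\min F_0+\epsilon$ wherever $u_{2r+1}=0$.
- **(c)** For every allowed $\mu$, if $\zeta$ is supported on levels less than $i$, then $\operatorname{prox}_{\mu f_0}(\zeta)$ is supported on levels at most $i$.

*The case $X\ge Y$.* Take
$$f_0=\psi_+(x,u_1)+\iota_{\mathcal C}(u),\qquad g_0=G\delta(u).$$
By (7) and (10), $\|a\|^2=4\theta_k^2R^2/X<R^2$. Define $\gamma$ by
$$\|a\|^2+(2r+1)\epsilon^2/\gamma^2=R^2 .$$
Then (7) gives $2r\gamma^2\le G^2$.

The function $F_0$ is nonnegative and vanishes at $(-a,-(\epsilon/\gamma)\mathbf 1)$, which has norm $R$. This proves (a). If $u\in\mathcal C$ and $u_{2r+1}=0$, then (11) gives $F_0\ge\epsilon+\gamma u_1+G\delta(u)\ge\epsilon$. This proves (b).

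*The case $Y>X$.* Take
$$f_0=\psi^*(x,u_1)+\iota_{\mathcal C}(u),\qquad g_0=G\sqrt{\|x\|^2+\delta(u)^2},\qquad\gamma=\frac R{\sqrt{2r+1}} .$$
Now (7) and (10) give
$$\|a\|^2+2r(\epsilon/\gamma)^2\le G^2.\tag{12}$$
The domain of $\psi^*$ is the simplex with vertices $\gamma_je_j$, $1\le j\le k+1$. On this simplex,
$$\psi^*(x,u_1)=-\langle a,x\rangle-(\epsilon/\gamma)u_1 .$$
Since $\|a\|\le G$ and $u_1\le\gamma$, we have $F_0\ge-\epsilon$. Equality holds at $(0,\gamma\mathbf 1)$, which has norm $R$. This proves (a). If $u_{2r+1}=0$, then (11), (12) and the Cauchy–Schwarz inequality give $F_0\ge0$. This proves (b).

In both cases, the proximal map of $f_0$ acts separately on $(x,u_1)$ and on each pair $(u_{2i},u_{2i+1})$, which it averages. Property (c) follows from the Claim for $i\le k$, and from this separation for $i>k$.

### C.3 Hiding the instance

In the plane of each pair $(u_{2i-1},u_{2i})$, use the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. Let $E_1$ be spanned by the vectors of the second kind, together with the $x$-axes if $Y>X$. Let $E_0=E_1^\perp$. Then $g_0$ is $G$ times the norm of the $E_1$-component. Each level has at most one basis vector in $E_0$ and at most one in $E_1$.

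Work in $\mathbb R^{2n+2}\times\mathbb R^{2n+2}$, with $g(y',y'')=G\|y''\|$. Let $U$ be a linear isometry that maps $E_0$ into the first factor and $E_1$ into the second. Put $f(w)=f_0(U^Tw)$.

Then $F(w)\ge F_0(U^Tw)$ for all $w$, and $F(U\xi)=F_0(\xi)$ for all $\xi\in E$. By (a), this problem lies in $\mathcal P(R,G)$, and $F^*=\min F_0$. Also,
$$\operatorname{prox}_{\mu f}(\zeta)=\zeta+U\big(\operatorname{prox}_{\mu f_0}(U^T\zeta)-U^T\zeta\big).\tag{13}$$

We choose $U$ while the method runs, treating its output $w$ as query $n+1$. When query $i$ arrives, we choose the images of the level-$i$ basis vectors orthogonal to queries $1,\dots,i$ and to all earlier images. This imposes at most $2n+1$ linear conditions in each factor, so it is possible.

For the final $U$, the image of query $i$ under $U^T$ is supported on levels less than $i$. By (c) and (13), the answer and its function value depend only on images already chosen. All answers are therefore consistent with the final $f$.

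Finally, $U^Tw$ vanishes at level $n+1$. Property (b) gives $F(w)-F^*\ge\epsilon$. ∎

## Appendix D. Proof of Theorem 5.1

Let $\sigma=1$. Define
$$\Lambda=T_0/\tau,\qquad \beta_k=T_0/T_k\ \ (0\le k<N),\qquad b_k=\beta_k-\beta_{k-1}=\frac{T_0m_k}{T_{k-1}T_k}\ \ (1\le k<N).$$
Then $\gamma_k=b_k/\beta_k$ and $\Lambda\gamma_k/\beta_k=t_k(1-\gamma_k)$. With $x=\tau-1$,
$$N\tau-T_0\le2\sum_{i\ge0}(x-i/6)_+\le2x+6x^2\le6\tau x .$$
Hence $\Lambda\ge N-6(\tau-1)$.

*Step 1: the weights.* We claim that
$$b_k(m_{k,i}-1)\le b_{k-1}m_{k-1,i}\qquad(2\le k<N).\tag{14}$$
The function $\chi(m)=3(m-1)(m+\frac56)$ is increasing on $[1,\infty)$ and satisfies $\chi(m+\frac16)=\chi(m)+m$. We have $m_N=1$ and $|m_k-m_{k-1}|\le\frac16$. Backward induction therefore gives $T_k\ge\chi(m_k)$.

Write $m=m_k$ and $m'=m_{k-1}$. Then
$$T_k\big(m'^2-m(m-1)\big)\ge\tfrac23m\,\chi(m)\ge m(m-1)(m+m').$$
Since $T_{k-2}=T_k+m+m'$, this says that $b_k(m_k-1)\le b_{k-1}m_{k-1}$.

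If $m_{k,i}=1$, then (14) is trivial. Otherwise $m_{k,i}=cm_k$ with $c=\tau_i/\tau\le1$. Then (14) follows from $cm_k-1\le c(m_k-1)$ and $cm_{k-1}\le m_{k-1,i}$.

*Step 2: convexity.* With $\xi,\eta$ taken from iteration $k$, put
$$\tilde u_k=\bar u_{k-1}+\xi=u_{k-1}+M_k(u_k-u_{k-1}),$$
$$\tilde\pi_k=\bar\pi_{k-1}+\eta=\pi_{k-1}+M_k'(\pi_k-\pi_{k-1}).$$
For a block with $\mu_i\le1$, let
$$D(x)=h_i(x)-h_i(u_N^i)-\langle\pi_N^i,x-u_N^i\rangle\ge0 .$$
Since $\pi_k^i-\pi_N^i\in\partial D(u_k^i)$,
$$\langle\tilde u_k^i-u_N^i,\tilde\pi_k^i-\pi_N^i\rangle\ge m_{k,i}D(u_k^i)-(m_{k,i}-1)D(u_{k-1}^i).$$
The last term is absent for $k=1$. For the other blocks, the same holds with $h_i^*$ in place of $h_i$ and with $u$ and $\pi$ interchanged. By (14),
$$\sum_{k<N}b_k\langle\tilde u_k-u_N,\tilde\pi_k-\pi_N\rangle\ge0.\tag{15}$$

*Step 3: one iteration.* On block $i$ we have $\xi^i=-\lambda_i\eta^i$, where $\lambda_i$ is $\max\{1/\tau_i,t_k\}$ or its reciprocal. So $t_k\le\lambda_i\le1/t_k$.

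Put $\alpha=\|\eta-\xi\|/2$ and $\alpha'=\|\eta+\xi\|/2$. The bounds on $\lambda_i$ give $(1+t_k)\alpha'\le(1-t_k)\alpha$. Since $P-Q$ is orthogonal, $\|Q\xi+P\eta\|\le\alpha+\alpha'$. Hence
$$t_k\|Q\xi+P\eta\|^2\le\alpha^2-\alpha'^2=-\langle\xi,\eta\rangle.\tag{16}$$

*Step 4: completing the square.* Let $q_k(u,\pi)=\beta_k\langle u,\pi\rangle+\Lambda\|Qu+P\pi\|^2$. For $1\le k<N$, the quadratic function
$$q_{k-1}(u,\pi)+b_k\langle\xi-u,\eta-\pi\rangle$$
has quadratic part $q_k$. Its stationarity conditions are
$$\beta_k\pi+2\Lambda Qu=b_k\eta,\qquad\beta_ku+2\Lambda P\pi=b_k\xi .$$
These hold at $(\bar u_k-\bar u_{k-1},\bar\pi_k-\bar\pi_{k-1})$, by Line 4 of Algorithm 5.1. The value of the function there is
$$b_k(1-\gamma_k)\big(\langle\xi,\eta\rangle+t_k\|Q\xi+P\eta\|^2\big),$$
which is nonpositive by (16). Shifting the origin and using induction, we obtain for all $(u,\pi)$
$$q_0(u,\pi)+\sum_{k<N}b_k\langle\tilde u_k-u,\tilde\pi_k-\pi\rangle\le q_{N-1}(u-\bar u_{N-1},\pi-\bar\pi_{N-1}).$$

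Take $(u,\pi)=(u_N,\pi_N)$. In iteration $N$ we have $M_N=M_N'=I$ and $\Lambda=\beta_{N-1}t_N$. So the right side equals $q_{N-1}(\xi,\eta)$, which is nonpositive by (16). With (15), this gives
$$\Lambda\|d\|^2\le-\langle u_N,\pi_N\rangle,\qquad d=Qu_N+P\pi_N .$$
Monotonicity of $\partial h$ and $\langle u^*,\pi^*\rangle=0$ give $\langle u_N,\pi_N\rangle\ge\langle d,u^*+\pi^*\rangle$. Hence $\Lambda\|d\|\le\|u^*+\pi^*\|$, which proves the theorem. ∎

## References

1. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.
2. S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3, 2011.
3. K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.
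4. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
5. D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.
6. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 39, 2017.
7. J. Eckstein and C. Yu. Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809, 2025.
8. P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62, 2017.
9. D. Goldfarb, S. Ma and K. Scheinberg. Fast alternating linearization methods for minimizing the sum of two convex functions. *Math. Program.*, 141, 2013.
10. T. Goldstein, B. O'Donoghue, S. Setzer and R. Baraniuk. Fast alternating direction optimization methods. *SIAM J. Imaging Sci.*, 7, 2014.
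11. O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2, 1992.
12. B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 50, 2012.
13. U. Jang, S. Das Gupta and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
14. H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. *J. Sci. Comput.*, 79, 2019.
15. T. Lin, C. Jin and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.
16. P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.
17. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. Z. Qin and D. Goldfarb. Structured sparsity via alternating direction methods. arXiv:1105.0728, 2011.
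19. S. Sabach and M. Teboulle. Faster Lagrangian-based methods in convex optimization. arXiv:2010.14314, 2020.
20. J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 10, 1983.
21. D. Sun, Y. Yuan, G. Zhang and X. Zhao. Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618, 2024.
22. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
23. Z. Xu, M. A. T. Figueiredo and T. Goldstein. Adaptive ADMM with spectral penalty parameter selection. arXiv:1605.07246, 2016.
24. T. Yoon, J. Kim, J. J. Suh and E. K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. arXiv:2404.13228, 2024.
25. R. Y. Zhang and J. K. White. Parameter insensitivity in ADMM-preconditioned solution of saddle-point problems. arXiv:1602.02135, 2016.
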